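# The Exact Worst-Case Strength of Finite-Domain Cuts for Graph Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-domain model of graph coloring has one variable per vertex, whose value is a color number. Bergman and Hooker found strong cuts for this model on particular subgraphs and suggested that its small relaxation might replace that of the 0-1 model. We determine how far this is possible on arbitrary graphs.

Number the colors $1,\dots,n$, where $n$ is the number of vertices, and minimize a nonnegative linear function of the color numbers. One formula converts every stable set inequality into a finite-domain cut. These cuts approximate the convex hull of colorings within a factor $\kappa\approx4.075$. The cuts obtained from any down-closed relaxation of the stable set polytope that enforces the clique inequalities approximate the corresponding 0-1 relaxation within a factor $\rho\approx1.694$. Both constants are best possible. With $O(\epsilon^{-1}\log\epsilon^{-1})$ finite-domain variables per vertex, independently of $n$, the second factor falls to $1+\epsilon$.

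We also show that finite-domain cuts and their reflections give the same bound on the chromatic number in both models, once one specified cut is included. Finally, we characterize the positive increasing domains for which our cuts approximate the convex hull within a constant factor.

## 1 Introduction

A coloring of a graph on $n$ vertices can be recorded by $n$ color numbers $x_i$ or by $n^2$ binary variables $y_{ij}$. The first choice leads to a system of all-different constraints, and the second to an assignment model. Since $x_i=\sum_j jy_{ij}$, a relaxation in $x$ retains only the mean of each vertex's fractional assignment. It is much smaller, and one would like to know how much strength is given up in exchange.

Bergman and Hooker [5] obtained encouraging evidence. They derived finite-domain cuts for cycles, webs, paths and intersecting systems. On cycles and webs, their cuts gave the same bound on the chromatic number in both models, and a better bound than the standard 0-1 cuts. They left open whether other families behave in the same way. They also asked how the polyhedron depends on the numbers chosen to represent the colors.

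We address these questions for all graphs at once. Each valid inequality for the stable set polytope gives a 0-1 cut for every color. We associate with it a single finite-domain inequality, which we call a *staircase cut*. The clique, cycle and web cuts of [5] are special cases. Our results are as follows, where the ratios refer to nonnegative linear objectives and, except in the last item, colors are numbered $1,\dots,n$.

- *The convex hull.* The staircase cuts approximate the convex hull of colorings of every graph within a factor $\kappa\approx4.075$. This constant is exact. It cannot be lowered by adding all finite-domain cuts of any fixed support size. By comparison, the 0-1 model with all stable set inequalities has worst-case factor exactly 4.

- *The 0-1 relaxation.* Fix any family of stable set inequalities that contains the clique inequalities. The resulting finite-domain relaxation is within a factor $\rho\approx1.694$ of the resulting 0-1 relaxation, and this constant is also exact. In particular, it is the worst-case ratio between the usual assignment relaxation and the relaxation formed by the facets of the individual all-different constraints.

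- *Several variables per vertex.* If each color receives $O(\epsilon^{-1}\log\epsilon^{-1})$ suitable numerical labels, the factor $\rho$ falls to $1+\epsilon$. Thus $O(n)$ finite-domain variables reproduce the 0-1 bound to any fixed accuracy.

- *The chromatic number.* Any family of finite-domain cuts, taken with its reflections, gives the same bound in both models once it contains one specified staircase cut. The bound from all such cuts lies between the fractional chromatic number $\chi_f$ and $2\chi_f-1$. We find its sharp limits for every rational $\chi_f>2$.

- *Domain values.* For domain values $0<v_1<v_2<\cdots$, the staircase cuts approximate the convex hull of every graph within a common constant if and only if $v_{2j}/v_j$ is bounded.

The main idea is that the staircase cuts amount to a one-parameter family of fractional stable sets, indexed by a threshold. We obtain a coloring by raising the threshold at a constant rate. A log-concavity argument shows that no other use of these stable sets does better in the worst case, and a construction of Kneser type yields graphs in which essentially no other stable sets are available.

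After stating the problem and reviewing earlier work, we derive the cuts and prove the two approximation bounds. We then construct the extremal graphs. The remaining sections treat several variables per vertex, the chromatic number, and general domains.

## 2 The Problem

Let $G=(V,E)$ have $n$ vertices, and let colors $1,\dots,n$ be available. Color $j$ is represented by a number $v_j$, and $x_i$ is the number assigned to vertex $i$. The colorings are the solutions of the system that has an all-different constraint for each maximal clique. Unless we say otherwise, $v_j=j$. This is the domain $D_1$ of [5] shifted by one. The shift does not affect facial structure, but it does matter for ratios.

We write $\mathbf 1$ for the all-ones vector, $|a|=\sum_i a_i$, and $t^+=\max\{t,0\}$. Scalar functions are applied to vectors componentwise. Let

$$P=\operatorname{conv}\{x\mid x\text{ is a coloring}\}+\mathbb R^V_+ .$$

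An *$x$-cut* is an inequality $ax\ge\beta$ that is valid for $P$, where $a\ge0$ and $a\ne0$.

The sign restriction loses nothing. When an arbitrary linear function is minimized, the $n_+$ vertices with positive coefficients can be colored optimally from the lowest $n_+$ colors. The $n_-$ vertices with negative coefficients can be colored optimally from the highest $n_-$ colors, and the rest can take distinct colors in between. Every valid inequality for the colorings therefore follows from $x$-cuts applied to $x$ and to $(n+1)\mathbf 1-x$.

Let STAB be the stable set polytope of $G$, and let QSTAB be its relaxation by nonnegativity and clique inequalities. A *packing relaxation* is a polytope $K$, down-closed in $\mathbb R^V_+$, with $\mathrm{STAB}\subseteq K\subseteq\mathrm{QSTAB}$. Put

$$K^*=\{a\ge0\mid au\le1\text{ for all }u\in K\}.$$

Then $K=\{u\ge0\mid au\le1\text{ for all }a\in K^*\}$. The 0-1 relaxation associated with $K$ is

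$$
\begin{aligned}
&\textstyle\sum_{j} y_{ij}=1, && i\in V\\
&(y_{ij})_{i\in V}\in w_jK, && j=1,\dots,n\\
&1\ge w_1\ge\cdots\ge w_n\ge0 .
\end{aligned}\tag{1}
$$

For $K=\mathrm{QSTAB}$ this is the standard relaxation with symmetry breaking. Smaller sets $K$ add cuts $\sum_i a_iy_{ij}\le w_j$, such as odd hole and web cuts. Let $L(K)$ be the set of $x$ such that $x_i\ge\sum_j jy_{ij}$ for all $i$ and some solution of (1). Thus $P\subseteq L(K)$, and we may take all $w_j=1$ when studying $L(K)$.

An inclusion $\gamma R\subseteq P$ says that the minimum of any nonnegative linear function over $P$ is at most $\gamma$ times its minimum over $R$. We measure strength by the least such $\gamma$.

It is harmless to use more than $n$ colors in a construction. In a coloring, the colors that occur can be renumbered in order. In a fractional solution with finitely many colors, suppose some mass lies beyond color $n$. Then some column $j\le n$ has sum less than 1, and mass can be moved into it until its sum is 1. Such a column belongs to STAB. Repeating this step removes all mass beyond $n$ and increases no mean.

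## 3 Previous Work

The convex hull of one all-different constraint is described in [14, 20]. Magos, Mourtos and Appa [17] showed that the facets of the individual constraints suffice for systems with the inclusion property, and Di Summa [6] gave a short proof. For other systems, research has concentrated on facets from particular subgraphs [5, 16].

Optimization over $P$ is the weighted sum coloring problem. Gandhi et al. [9] proved that the facets of the individual constraints give a factor 3.591 on perfect graphs. Their method of grouping vertices geometrically can be adapted to give some constant for staircase cuts on all graphs. Our concern is the exact constant.

Staircase cuts are discrete analogues of the scheduling inequalities of Wolsey and Queyranne [19]. On a single machine, such inequalities are equivalent to a preemptive time-indexed relaxation [11]. The constant $\rho$ measures how far this equivalence fails when many resources are used simultaneously. Interval-indexed relaxations [12] use $O(\epsilon^{-1}\log n)$ variables per vertex. Section 7 starts from their grouping of colors and removes the dependence on $n$.

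The factor 4 is familiar from min-sum set cover [8] and greedy sum coloring [4]. Bansal et al. [3] obtained it by spreading a time-indexed solution at a rate proportional to $1/t$ and then rounding at random. Our rounding has the same form, but must begin from the means alone.

Alishahi and Taherkhani [2] proved that the chromatic sum is less than $n\chi_f$. This is the unweighted case, for $v_j=j$, of the upper bound in Theorem 13. Our proof that the bound is sharp uses Kleitman's argument [15] for unions of intersecting families; see also [7].

To our knowledge, neither $\rho$ nor $\kappa$ has been determined before, and Theorems 11, 12 and 15 are also new.

## 4 Mapping into Finite-Domain Space

Bergman and Hooker map cuts from the finite-domain model into the 0-1 model. We need a mapping in the opposite direction.

### 4.1 Valid Inequalities

For arbitrary real values $v_1,\dots,v_n$ and $0\le s\le n$, define

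$$F_v(s)=\min\Big\{\sum_j v_ju_j \;\Big|\; 0\le u_j\le1,\ \sum_j u_j=s\Big\}.$$

For increasing values, $F_v(s)=\int_0^s v_{\lceil t\rceil}\,dt$. Every $a\in K^*$ has $|a|\le n$, and its *staircase cut* is

$$ax\ge F_v(|a|).\tag{2}$$

**Lemma 1** *If $y$ satisfies (1) and $x_i=\sum_j v_jy_{ij}$, then $x$ satisfies (2) for all $a\in K^*$.*

*Proof.* The numbers $u_j=\sum_i a_iy_{ij}$ lie in $[0,1]$ and have sum $|a|$. Also $ax=\sum_j v_ju_j$. $\square$

When $v_j=j$ we drop the subscript. If $f$ is the fractional part of $s$, then

$$F(s)=\tfrac12\big(s^2+s+f(1-f)\big).\tag{3}$$

Let $R(K)$ be the set of $x$ that satisfy (2) for all $a\in K^*$. By Lemma 1,

$$P\subseteq L(K)\subseteq R(K).$$

For example, a clique $J$ gives $\sum_{i\in J}x_i\ge|J|(|J|+1)/2$. A 5-cycle with two vertices in each overlap has stability number 2. Taking $a=\frac12\mathbf 1$ gives $\sum_i x_i\ge30$, which is cut (17) of [5] after the shift of domain.

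### 4.2 Separation

Let $A_v(\tau)=\sum_j(\tau-v_j)^+$.

**Lemma 2** *A vector $x$ satisfies (2) for all $a\in K^*$ if and only if*

$$(\tau\mathbf 1-x)^+\in A_v(\tau)\,K\tag{4}$$

*for all real $\tau$. It suffices to check $\tau=v_1,\dots,v_n$.*

*Proof.* We have $F_v(s)=\max_\tau\{\tau s-A_v(\tau)\}$, and the maximum is attained at one of the $v_j$. The cuts therefore say that $a(\tau\mathbf 1-x)\le A_v(\tau)$ for all $a\in K^*$ and all $\tau$, or equivalently all $\tau$ among the $v_j$. Because $K^*$ is down-closed, we may replace $\tau\mathbf 1-x$ by its positive part. This gives (4). $\square$

All staircase cuts can therefore be separated by $n$ calls to a separation routine for $K$. If $a\in K^*$ shows that (4) fails, set $a_i=0$ wherever $x_i\ge\tau$. The staircase cut of the resulting vector is violated. For the same reason, $R(K)$ is described by the staircase cuts of the defining inequalities of $K$ and of their restrictions to subsets. In particular, $R(\mathrm{QSTAB})$ is given by the lower facets of the individual all-different constraints.

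We will use a continuous form of (4). For $\theta,\xi>0$, let

$$h_\theta(\xi)=\frac{2(\theta-\xi)^+}{\theta^2}.$$

This function is nonincreasing in $\xi$ and satisfies $h_{s\theta}(s\xi)=h_\theta(\xi)/s$. As a function of $\theta$, it rises to the maximum $1/(2\xi)$ at $\theta=2\xi$ and then falls.

**Lemma 3** *(a) If $x\in R(K)$ and $\xi=x-\frac12\mathbf 1$, then $\xi\ge\frac12\mathbf 1$ and $h_\theta(\xi)\in K$ for all $\theta>0$.*

*(b) If $\xi>0$ and $h_\theta(\xi)\in K$ for all $\theta>0$, then $\xi+\mathbf 1\in R(K)$.*

*Proof.* As in Lemma 2, the condition that $h_\theta(\xi)\in K$ for all $\theta>0$ is equivalent to $a\xi\ge|a|^2/2$ for all $a\in K^*$. By (3), $s^2/2+s/2\le F(s)\le s^2/2+s$, which gives both implications. The cuts for single vertices give $x\ge\mathbf 1$. $\square$

## 5 Strength of the Cuts

The sets $R(K)$ and $L(K)$ already differ on a path with four vertices. The point $(1,2,2,1)$ satisfies all staircase cuts. But in (1) it forces both end vertices to take color 1, and then $x_2+x_3\ge5$. We now bound this loss on all graphs.

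### 5.1 Two Constants

Think of color $j$ as the time interval $(j-1,j]$, and use the threshold $\theta=ct$ at time $t$, where $c>0$ is fixed. By time $t$, a vertex with value $\xi$ has accumulated mass

$$\int_0^t h_{cu}(\xi)\,du=H_c(t/\xi),\qquad\text{where}\quad H_c(t)=\frac2c\,\ell(ct).\tag{5}$$

Here $\ell(u)=\ln u-1+1/u$ for $u\ge1$, and $\ell(u)=0$ for $u\le1$. Define

$$\rho=\min_{c>0}\int_0^\infty\big(1-H_c(t)\big)^+dt,\qquad \kappa=\min_{c>0}\int_0^\infty e^{-H_c(t)}\,dt.\tag{6}$$

Both minima are attained. Each integral is at least $1/c$ and is continuous in $c$ where finite. The first tends to infinity with $c$. The second is finite exactly when $c<2$ and tends to infinity as $c\uparrow2$.

Numerically, $\rho\approx1.694$ at $c\approx2.53$, and $\kappa\approx4.075$ at $c\approx0.82$. The proofs need only crude estimates. Since $\ell(u)\le u/6$, we have $H_c(t)\le t/3$, so that $\rho\ge3/2$ and $\kappa\ge3$. Taking $c=2$ shows that $\rho<2$.

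### 5.2 Comparison with the 0-1 Model

**Theorem 4** *For every graph and every packing relaxation $K$, we have $\rho R(K)\subseteq L(K)$.*

*Proof.* Let $x\in R(K)$ and $\xi=x-\frac12\mathbf 1$. Let $c$ attain $\rho$, and define $\lambda$ by $H_c(\lambda)=1$. Set $f_i(t)=h_{ct}(\xi_i)$ for $0<t\le\lambda\xi_i$, and $f_i(t)=0$ afterward. By (5) and (6), $f_i$ is a probability density with mean $\rho\xi_i$.

Put $y_{ij}=\int_{j-1}^j f_i(t)\,dt$. Column $j$ is dominated by $\int_{j-1}^j h_{ct}(\xi)\,dt$, which belongs to $K$ by Lemma 3 and convexity. So $y$ is feasible, and

$$\sum_j jy_{ij}=\rho\xi_i+\frac12+\int_0^\infty\Big(\lceil t\rceil-t-\frac12\Big)f_i(t)\,dt.$$

The integral of $\lceil t\rceil-t-\frac12$ over any interval is at most $\frac18$. The superlevel sets of $f_i$ are intervals, and $f_i\le1/(2\xi_i)\le1$. The last term is therefore at most $\frac18$. Hence $\sum_j jy_{ij}\le\rho x_i-\rho/2+5/8\le\rho x_i$. $\square$

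### 5.3 Comparison with the Convex Hull

Given $u^1,u^2,\ldots\in\mathrm{STAB}$, we can *sample* a coloring as follows. Draw independent random stable sets, the $j$th of which contains each vertex $i$ with probability $u^j_i$. Give each vertex the index of the first set that contains it. Then

$$\Pr[\text{color of }i>j]=\prod_{k\le j}(1-u^k_i)\le\exp\Big(-\sum_{k\le j}u^k_i\Big).\tag{7}$$

If the vector of expected colors is finite, it belongs to $P$.

**Theorem 5** *For every graph, $\kappa R(\mathrm{STAB})\subseteq P$.*

*Proof.* Let $x\in R(\mathrm{STAB})$ and $\xi=x-\frac12\mathbf 1$, and let $c$ attain $\kappa$. By Lemma 3, the vectors $u^j=\int_{j-1}^j h_{ct}(\xi)\,dt$ belong to STAB. Sample a coloring from them. By (5) and (7), the expected color of $i$ is at most

$$\sum_{j\ge0}e^{-H_c(j/\xi_i)}\le1+\int_0^\infty e^{-H_c(t/\xi_i)}\,dt=1+\kappa\xi_i\le\kappa x_i.\qquad\square$$

Separation over STAB is NP-hard in general, so it is of interest to know when the individual all-different constraints are enough. The *imperfection ratio* $\iota(G)$ is the least $t$ with $\mathrm{QSTAB}\subseteq t\,\mathrm{STAB}$. It equals the maximum of $\chi_f(G')/\omega(G')$ over graphs $G'$ obtained from $G$ by deleting vertices and replacing vertices with cliques, where $\omega$ is the clique number [10].

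**Corollary 6** *For every graph, $\kappa\,\iota(G)R(\mathrm{QSTAB})\subseteq P$. On a class closed under deleting vertices and replacing vertices with cliques, $R(\mathrm{QSTAB})$ approximates $P$ within a constant if and only if $\iota$ is bounded.*

*Proof.* For $x\in R(\mathrm{QSTAB})$ and $\xi=x-\frac12\mathbf 1$, we have $h_{\iota\theta}(\iota\xi)=h_\theta(\xi)/\iota\in\mathrm{STAB}$. The preceding proof, applied to $\iota\xi$, gives expected colors at most $1+\kappa\iota\xi_i\le\kappa\iota x_i$.

Conversely, in any graph $\frac12(\omega+1)\mathbf 1\in R(\mathrm{QSTAB})$, because $|a|\le\omega$ on $\mathrm{QSTAB}^*$. Some $a\in\mathrm{STAB}^*$ has $|a|=\chi_f$, so $t\mathbf 1\in P$ requires $t\ge\frac12(\chi_f+1)$. Take $G'$ attaining $\iota(G)$ and replace all its vertices with large cliques of equal size. Then $(\chi_f+1)/(\omega+1)$ tends to $\iota(G)$. $\square$

For comparison we record the corresponding bound for the 0-1 model. It is essentially Theorem 9 of [3].

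**Lemma 7** *For every graph, $4L(\mathrm{STAB})\subseteq P$.*

*Proof.* Given $y$, sample with $u_i^{2k-1}=u_i^{2k}=\frac1k\sum_{j\le k}y_{ij}$. By (7) and Jensen's inequality, the color of $i$ exceeds $2k$ with probability at most $\sum_j y_{ij}\min\{1,j^2/(k+1)^2\}$. Twice the sum of these bounds over $k\ge0$ is at most $4\sum_j jy_{ij}$. $\square$

## 6 Extremal Graphs

We show that all three constants are exact. We first prove that a constant rate is the best way to vary the threshold. We then construct graphs in which one can do essentially nothing except vary the threshold.

### 6.1 Optimal Schedules

Let $\varphi_1(H)=(1-H)^+$ and $\varphi_2(H)=e^{-H}$, and let $C_1=\rho$ and $C_2=\kappa$. A *schedule* is a family of functions $g_u(\xi)$, $0\le u\le T$, that is piecewise constant in $u$. We write $\Gamma(t,\xi)=\int_0^t g_u(\xi)\,du$.

**Lemma 8** *Let $k\in\{1,2\}$ and $\epsilon>0$. For every sufficiently large integer $M$ there is an integer $T$ with the following property. If each $g_u$ is a convex combination of functions $h_\theta$, then*

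$$\int_1^M\frac1{\xi^2}\int_0^T\varphi_k\big(\Gamma(t,\xi)\big)\,dt\,d\xi\ \ge\ (C_k-\epsilon)\ln M.\tag{8}$$

*Proof.* Let $c=b$ attain $C_k$ in (6), and put $S(t)=-\varphi_k'(H_b(t))$. For $k=1$, $S$ is the indicator function of the bounded interval on which $H_b<1$. For $k=2$, $S(t)=e^{-H_b(t)}=O(t^{-2/b})$, where $2/b>1$. Let $\bar S(r)=\int_r^\infty S(t)\,dt$ and

$$\psi(c)=\int_0^\infty S(t)H_c(t)\,dt=\int_0^\infty h_{cr}(1)\,\bar S(r)\,dr.$$

We claim that

$$\psi(c)\le\psi(b)\quad\text{for all }c>0.\tag{9}$$

Both $H_c(t)$ and its derivative in $c$ grow at most logarithmically in $t$, locally uniformly in $c$. Dominated convergence therefore shows that the integral in (6) has derivative $-\psi'(b)$ at $c=b$. So $\psi'(b)=0$, and clearly $\psi(b)>0$. Now write

$$\psi(e^y)=2e^{-y}\int_{-\infty}^\infty e^z\,S(e^z)\,\ell(e^{y+z})\,dz.$$

We use Prékopa's theorem that marginals of log-concave functions are log-concave [18]. The function $\ell(e^z)$ is the integral up to $z$ of $(1-e^{-z})^+$, which is nondecreasing and log-concave. So $\ell(e^z)$ is both convex and log-concave. The function $S(e^z)$ is log-concave as well, since it is either the indicator of a half-line or $\exp(-\frac2b\ell(e^z))$. Thus the integrand is log-concave in $(y,z)$, and $\psi(e^y)$ is log-concave in $y$. Its stationary point $y=\ln b$ is a global maximum, which proves (9).

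Fix an integer $N\ge1$ and let $T=NM$. By convexity of $\varphi_k$,

$$\varphi_k(\Gamma(t,\xi))\ge\varphi_k(H_b(t/\xi))+S(t/\xi)\big(H_b(t/\xi)-\Gamma(t,\xi)\big).$$

Use this for $t\le N\xi$, and use $\varphi_k\ge0$ for larger $t$. The left side of (8) is then at least

$$\ln M\int_0^N\big(\varphi_k(H_b)+SH_b\big)\,dt-\int_0^T B(u)\,du,$$

where

$$B(u)=\int_1^M g_u(\xi)\,\bar S(u/\xi)\,\frac{d\xi}{\xi}.$$

If $g_u=h_\theta$, the substitution $r=u/\xi$ gives $B(u)\le\psi(\theta/u)/u$. By (9) and linearity, $B(u)\le\psi(b)/u$ for every permitted $g_u$. Also $B(u)\le\bar S(0)/2$, because $g_u(\xi)\le1/(2\xi)$. Applying the second estimate for $u\le1$ and the first for $u>1$, we obtain the lower bound

$$\Big(\int_0^N\big(\varphi_k(H_b)+SH_b\big)\,dt-\psi(b)\Big)\ln M-\psi(b)\ln N-\tfrac12\bar S(0).$$

The coefficient of $\ln M$ tends to $C_k$ as $N\to\infty$. Choose $N$ large, and then $M$ large. $\square$

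### 6.2 Block Kneser Graphs

Let $\Theta$ be a finite set of block indices and $\Xi$ a finite set of *types*. For each $\theta\in\Theta$, let $p_\theta\in[0,1]^\Xi$ be a rational vector. Suppose that for every type $\xi$ some $p_\theta(\xi)$ is positive. Let $d$ be a multiple of all the denominators, and put $s=d^3$.

Take disjoint blocks $B_\theta$ of $sd$ elements each. The graph $G_d$ has a vertex of type $\xi$ for each subset of $\bigcup_\theta B_\theta$ that contains exactly $dp_\theta(\xi)$ elements of every $B_\theta$. Two vertices are adjacent when their sets are disjoint.

We identify a vector indexed by types with the corresponding vector on the vertices. For $x\in\mathbb R^V$, let $\bar x_\xi$ be its average over the vertices of type $\xi$.

**Lemma 9** *In $G_d$, each $p_\theta/s$ belongs to STAB. Moreover, fix a positive integer $T$. Suppose either that $k=1$ and $x\in L(\mathrm{QSTAB})$, or that $k=2$ and $x$ is a coloring. Then there is a schedule, with each $g_u$ a convex combination of the $p_\theta$, such that*

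$$\frac{\bar x_\xi}{s}\ge\int_0^T\varphi_k\big(\Gamma(t,\xi)\big)\,dt-O(1/d)\quad\text{for all }\xi\in\Xi.\tag{10}$$

*The implied constant depends only on $T$, $|\Theta|$ and $|\Xi|$.*

*Proof.* The vertices that contain a given element form a stable set. Choosing the element uniformly from $B_\theta$ shows that $p_\theta/s\in\mathrm{STAB}$.

For the second statement we may assume $d\ge2T$. We will find $g^1,\dots,g^{sT}\in\operatorname{conv}\{p_\theta\}$ such that, for $0\le j<sT$, the fraction of type $\xi$ assigned to colors above $j$ is at least

$$\varphi_k\Big(\frac1s\sum_{l\le j}g^l(\xi)\Big)-O(1/d).\tag{11}$$

Setting $g_u=g^{\lceil su\rceil}$ and summing over $j$ then gives (10), because $\varphi_k$ is nonincreasing.

*Case 1: $k=1$.* Let $y$ be a solution of (1) that certifies $x\in L(\mathrm{QSTAB})$. Permutations within blocks are automorphisms of $G_d$ and act transitively on each type. After averaging over them, column $j$ of $y$ is a vector $\bar y^j$ indexed by types.

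Suppose $m\in\mathbb R^\Xi_+$ satisfies $mp_\theta\le s$ for all $\theta$. The blocks then have room for pairwise disjoint sets, $\lfloor m_\xi\rfloor$ of each type $\xi$. These form a clique, so $\sum_\xi\lfloor m_\xi\rfloor\bar y^j_\xi\le1$. Taking $s$ sets of a single type shows that $\bar y^j_\xi\le1/s$. Hence $m\bar y^j\le1+|\Xi|/s$ for every such $m$. By linear programming duality,

$$\bar y^j\le(1+|\Xi|/s)\,g^j/s$$

for some $g^j\in\operatorname{conv}\{p_\theta\}$. This implies (11).

*Case 2: $k=2$.* The sets in a color class intersect pairwise, and each has at most $\Delta=d|\Theta|$ elements. Call a nonempty class *exceptional* if its sets have no common element.

In an exceptional class, fix a set $A$, and for each $o\in A$ fix a set $A_o$ of the class that omits $o$. Every set in the class contains some $o\in A$ and some element of $A_o$. It therefore contains one of at most $\Delta^2$ fixed pairs. A uniformly random vertex of a given type contains a given pair with probability at most $1/s^2$. The exceptional classes among the first $sT$ colors thus cover at most a fraction $T\Delta^2/s=O(1/d)$ of each type.

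For $j\le sT$, let $o_j$ be a common element of class $j$, or an arbitrary element if the class is empty or exceptional. Put $g^j=p_\theta$, where $o_j\in B_\theta$. Given that a random vertex of type $\xi$ omits $o_1,\dots,o_{l-1}$, it contains $o_l$ with probability at most

$$\frac{d\,g^l(\xi)}{sd-sT}=\frac{g^l(\xi)}s+O\Big(\frac1{sd}\Big).$$

It therefore omits all of $o_1,\dots,o_j$ with probability at least $\exp(-\frac1s\sum_{l\le j}g^l(\xi))-O(1/d)$. Such a vertex has a color above $j$ unless it lies in one of the exceptional classes just counted. This proves (11). $\square$

### 6.3 Tightness of the Bounds

**Theorem 10** *Let $\epsilon>0$.*

*(a) For every integer $q$ there are a graph, an objective $a>0$, and a point $\hat x\in R(\mathrm{STAB})$ that satisfies every $x$-cut with at most $q$ nonzero coefficients, such that*

$$\min_{x\in L(\mathrm{QSTAB})}ax\ge(\rho-\epsilon)\,a\hat x,\qquad\min_{x\in P}ax\ge(\kappa-\epsilon)\,a\hat x.$$

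*(b) There are a graph, an objective $a>0$, and $\hat x\in L(\mathrm{STAB})$ with $\min_{x\in P}ax\ge(4-\epsilon)\,a\hat x$.*

*Proof.* (a) Take $\Xi=\{2,\dots,M\}$, $\Theta=\{2,\dots,2M\}$ and $p_\theta(\xi)=h_\theta(\xi)$. For any real $\theta\ge2$, let $\theta'=\min\{\lfloor\theta\rfloor,2M\}$. Then for all $\xi\in\Xi$,

$$h_{s\theta}\big(s(\xi+1)\big)=\frac{h_\theta(\xi+1)}s\le\frac{h_{\lfloor\theta\rfloor}(\xi)}s\le\frac{p_{\theta'}(\xi)}s.$$

For $\theta<2$ the left side is zero. Lemmas 9 and 3(b) now show that the point with value $\hat x_\xi=s(\xi+1)+1$ on type $\xi$ belongs to $R(\mathrm{STAB})$. If $s\ge q$, it satisfies every $x$-cut on at most $q$ vertices, because those vertices can be given colors at most $q$.

Give type $\xi$ the total weight $\int_{\xi-1}^\xi\zeta^{-2}d\zeta=1/(\xi(\xi-1))$, divided equally among its vertices. Then $a\hat x\le s(\ln M+3)$.

Let $k$ and $x$ be as in Lemma 9, with $M$ large and $T$ supplied by Lemma 8 for $\epsilon/2$. The schedule in (10) consists of convex combinations of the $h_\theta$, so it extends to real arguments. Since $h_\theta$ is nonincreasing, $\varphi_k(\Gamma(t,\xi))\ge\varphi_k(\Gamma(t,\zeta))$ for $\zeta\in[\xi-1,\xi]$. Combining (10) and (8) gives

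$$ax\ge s\big((C_k-\epsilon/2)\ln M-O(1/d)\big).$$

Both claims follow by taking $M$ large and then $d$ large.

(b) Take $\Theta=\Xi=\{1,\dots,M\}$, and let the $p_\theta$ be the unit vectors. Spreading type $\xi$ uniformly over colors $(\xi-1)s+1,\dots,\xi s$ shows that $\hat x_\xi=s\xi$ defines a point of $L(\mathrm{STAB})$. Give type $\xi$ the total weight $\xi^{-2}$, again divided equally, so that $a\hat x\le s(\ln M+1)$.

Apply Lemma 9 to a coloring, with $T=M$. The schedule satisfies $\sum_\xi\Gamma(t,\xi)=t$. For $2\le t\le M$, put $\lambda=t/2$ and

$$f(\xi)=\min_{\gamma\ge0}\Big\{\frac{e^{-\gamma}}{\xi^2}+\frac{\gamma}{\lambda^2}\Big\}=\begin{cases}\big(1+2\ln(\lambda/\xi)\big)/\lambda^2&\text{if }\xi\le\lambda\\ 1/\xi^2&\text{otherwise.}\end{cases}$$

Because $f$ is decreasing,

$$\sum_{\xi=1}^M\frac{e^{-\Gamma(t,\xi)}}{\xi^2}\ge\int_1^M f(\xi)\,d\xi-\frac t{\lambda^2}=\frac4t-\frac{3+2\ln\lambda}{\lambda^2}-\frac1M.$$

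Integrating over $[2,M]$ gives $ax\ge s(4\ln M-O(1))$, with an absolute implied constant, once $d$ is large enough in terms of $M$. $\square$

Thus $\kappa$ and 4 cannot be reduced. Since $R(\mathrm{STAB})\subseteq R(K)$ and $L(K)\subseteq L(\mathrm{QSTAB})$, neither can $\rho$, however $K$ is chosen for each graph.

## 7 Several Variables per Vertex

The loss $\rho$ arises from keeping only one number for each vertex. We now show that a bounded list of numbers removes almost all of it.

A *labeling* assigns a real number $v_j$ to each color, with repetitions allowed. Given labelings $v^1,\dots,v^d$, where $v^1_j=j$, let $x^k_i$ represent the $k$th label of the color of vertex $i$. The natural relaxation is

$$
\begin{aligned}
&ax^k\ge F_{v^k}(|a|), && a\in K^*,\ k=1,\dots,d\\
&(x^1_i,\dots,x^d_i)\in\operatorname{conv}\{(v^1_j,\dots,v^d_j)\mid 1\le j\le n\}, && i\in V.
\end{aligned}\tag{12}
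$$

It has $dn$ variables, and different vertices interact only through staircase cuts. By Lemma 1, every solution of (1) yields a solution of (12).

**Theorem 11** *For $0<\epsilon\le\frac12$ there are $d=O(\epsilon^{-1}\log\epsilon^{-1})$ labelings of the positive integers such that, for every graph and every packing relaxation $K$, each solution of (12) satisfies $(1+\epsilon)x^1\in L(K)$.*

*Proof.* Fix an integer $m\ge2$. Let $N=O(\log m)$ be the least positive integer with $2^N\ge4m^3(2N+1)$, and put $\delta=2^{-N}$. Partition the positive integers into *buckets*: the singletons $\{1\},\dots,\{m-1\}$, and the intervals

$$B_{lk}=\big[(m+k)2^l,\ (m+k+1)2^l\big),\qquad l\ge0,\ 0\le k<m.$$

Colors in one bucket differ by a factor of at most $1+1/m$.

Next collect the buckets into *groups*. Each of the first $m-1$ singletons is a group by itself. Buckets $B_{lk}$ and $B_{l'k'}$ are in the same group when $k=k'$ and $l\equiv l'\pmod{2N}$. Successive buckets of a group therefore have sizes in the ratio $\delta^{-2}$.

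Each group defines a labeling, with $v_j=-|B|^{-1/2}$ if $j$ lies in a bucket $B$ of the group, and $v_j=0$ otherwise. Together with $v^1$, this gives $d=m(2N+1)$ labelings.

Take a solution of (12) and write $x=x^1$. For each vertex $i$, there is a distribution $\pi_i$ on the colors whose expected labels are $x^1_i,\dots,x^d_i$. We turn these distributions into a feasible fractional coloring in three steps.

*Step 1: capacity of a bucket.* Let $q_i(B)$ be the mass that $\pi_i$ gives to $B$ and the earlier buckets of its group. If $v=v^k$ is the labeling of this group, then $-x^k_i\ge q_i(B)|B|^{-1/2}$. For $\tau=-\delta|B|^{-1/2}$, only $B$ and those earlier buckets contribute to $A_v(\tau)$, so

$$A_v(\tau)\le|B|^{1/2}(1+\delta+\delta^2+\cdots)=\frac{|B|^{1/2}}{1-\delta}.$$

Lemma 2 gives $(1-\delta)(q(B)-\delta\mathbf 1)^+/|B|\in K$. Consequently, if every vertex $i$ spreads a mass of at most $(q_i(B)-2\delta)^+$ uniformly over $B$, the columns in $B$ belong to $K$.

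*Step 2: trimming.* Fix $i$, and call a bucket *low* if all its colors are at most $x_i/m$. In each group, move the mass of all low buckets to the last low bucket. Every bucket $B$ still has mass at most $q_i(B)$. Discard the buckets whose colors all exceed $m^2x_i$. By Markov's inequality, this loses mass at most $1/m^2$.

Colors in different buckets of a group differ by a factor of at least $2^{2N-1}>m^3$. Each group therefore retains at most one bucket that is not low, and at most $2d$ buckets carry mass. Reduce each of these masses by $2\delta$, stopping at zero, and spread the remainder uniformly over its bucket. The further loss is at most $4d\delta\le1/m^2$.

Doing this for every vertex gives a matrix $y'$ whose columns lie in $K$, by Step 1. It satisfies

$$1-\frac2{m^2}\le\sum_j y'_{ij}\le1,\qquad\sum_j jy'_{ij}\le\Big(1+\frac2m\Big)x_i.$$

For the last inequality, low buckets contribute at most $x_i/m$ and the others at most $(1+1/m)x_i$.

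*Step 3: replacing the lost mass.* Since $x\in R(K)$, Theorem 4 gives a feasible $y''$ with $\sum_j jy''_{ij}\le2x_i$. Multiply row $i$ of $y''$ by the mass missing from row $i$ of $y'$. Its columns remain in $K$. Place column $j$ of $y''$ at color $(m+1)j$, and place the columns of $y'$ in order at the remaining colors. The result is feasible, and the mean color of $i$ is at most

$$\Big(1+\frac1m\Big)\Big(1+\frac2m\Big)x_i+(m+1)\frac2{m^2}\,2x_i=\Big(1+\frac1m\Big)\Big(1+\frac6m\Big)x_i.$$

Taking $m=\lceil10/\epsilon\rceil$ completes the proof. $\square$

## 8 Bounds on the Chromatic Number

If a coloring has largest color $z$, then $(z+1)\mathbf 1-x$ is also a coloring. Each $x$-cut $ax\ge\beta$ therefore has a *reflection*

$$a\big((z+1)\mathbf 1-x\big)\ge\beta.\tag{13}$$

These are the $z$-cuts of [5, Theorem 5], in our numbering.

### 8.1 Comparison of the Two Models

A family of $x$-cuts gives two bounds on the chromatic number. The *finite-domain bound* is the minimum of $z$ subject to $1\le x_i\le z$, the cuts, and their reflections. The *0-1 bound* is the minimum of $\sum_j w_j$ subject to (1), the cuts, and their reflections, where $x_i=\sum_j jy_{ij}$ and $z=\sum_j w_j$.

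**Theorem 12** *Suppose a family of $x$-cuts contains the staircase cut of a vector that maximizes $|a|$ over $K^*$. Let $\mu$ be the supremum of $\beta/|a|$ over the family. Then both bounds equal $2\mu-1$.*

*Proof.* Adding a cut to its reflection gives $z\ge2\beta/|a|-1$. So both bounds are at least $2\mu-1$. Let $r=\max\{|a|\mid a\in K^*\}$, so that $1\le r\le n$ and $\mathbf 1/r\in K$. We have

$$\frac{r+1}2\le\frac{F(r)}r\le\mu\le\frac{n+1}2,$$

where the last inequality follows by averaging over the colorings that use each color once. The point $x=\mu\mathbf 1$, $z=2\mu-1$ is feasible in the finite-domain model.

For the 0-1 model, consider the distribution that fills colors $1,2,\dots$ in order, with mass at most $1/r$ each. Its mean is $F(r)/r$. Some mixture $\pi$ of it with the uniform distribution on $1,\dots,n$ has mean $\mu$. The entries of $\pi$ are nonincreasing and at most $1/r$. Set $y_{ij}=\pi_j$. Since $r\le2\mu-1\le n$, some convex combination $w$ of $r\pi$ and $\mathbf 1$ has sum $2\mu-1$. Then $(y,w)$ satisfies (1), the cuts, and their reflections. $\square$

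For the standard model, the required cut is that of a maximum clique. With this one addition, the agreement observed in [5] holds for every family of $x$-cuts on every graph.

### 8.2 The Bound from All Cuts

We state the next result for an arbitrary sequence $0\le v_1<v_2<\cdots$, of which a graph on $n$ vertices uses the first $n$ terms. Let $P_v$ be the corresponding polyhedron, and let

$$\mu_v(G)=\min\{t\mid t\mathbf 1\in P_v\}.$$

This is the largest value of $\beta/|a|$ among the $x$-cuts for $P_v$.

**Theorem 13** *If $\chi_f(G)=r$, then*

$$\frac1r\int_0^r v_{\lceil t\rceil}\,dt\ \le\ \mu_v(G)\ \le\ \frac1r\sum_{j\ge1}v_j\Big(1-\frac1r\Big)^{j-1}.\tag{14}$$

*For every rational $r>2$, the left side is the minimum of $\mu_v$ over graphs with $\chi_f=r$. The right side, which may be infinite, is the supremum.*

*Proof.* The lower bound is the staircase cut of a vector $a\in\mathrm{STAB}^*$ with $|a|=r$. The upper bound follows by sampling with $u^j=\mathbf 1/r$ for all $j$.

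Write $r=q/k$. The web $W(q,k)$ has vertex set $\mathbb Z_q$, with vertices adjacent at cyclic distance at least $k$. Its fractional chromatic number is $r$. Color consecutive runs of $k$ vertices with colors $1,2,\dots$, and rotate the coloring uniformly at random. This attains the left side of (14).

For the right side, take $q$ large with $q/k=r$. Let the vertices be the subsets of $\{1,\dots,q\}$ with at least $k$ elements, adjacent when disjoint. Choosing a random element shows that $\chi_f\le r$. The cyclic intervals of length $k$ induce $W(q,k)$, so $\chi_f=r$.

Fix $p$ with $1/r<p<1/2$, and give vertex $A$ the weight $a_A=p^{|A|}(1-p)^{q-|A|}$. Then $1-o(1)\le|a|\le1$ as $q\to\infty$. We use two facts about this product measure. An intersecting family has measure at most $p$ when $p\le1/2$ [1]. The intersection of down-closed families has measure at least the product of their measures [13].

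The upward closure of a color class is an intersecting family. The sets outside the first $j$ closures therefore have measure at least $(1-p)^j$. Hence the vertices with colors above $j$ have weight at least $(1-p)^j-o(1)$. Setting $v_0=0$, we conclude that for fixed $J$ every coloring satisfies

$$ax\ge\sum_{j=0}^J(v_{j+1}-v_j)(1-p)^j-o(1).$$

Let $q\to\infty$, then $p\downarrow1/r$, and then $J\to\infty$. The limit is the right side of (14). $\square$

**Corollary 14** *Let $v_j=j$, let $r=\chi_f(G)$ have fractional part $f$, and let $z^*$ be the bound given by all $x$-cuts and their reflections. Then*

$$r+\frac{f(1-f)}r\le z^*\le2r-1.$$

*Both limits are sharp for every rational $r>2$. The staircase cuts of STAB and their reflections give exactly the lower limit.*

*Proof.* Combine Theorems 12 and 13 with (3). The last statement holds because $F(s)/s$ is nondecreasing. $\square$

For $r=5/2$, $7/2$ and $8/3$, the lower limit is $2.6$, $3.571\ldots$ and $2.75$. These are the bounds reported in [5] for $W(5,2)$, $W(7,2)$ and $W(8,3)$. The lower limit never exceeds $\lceil\chi_f\rceil$, so clique, cycle and web cuts cannot improve on the rounded fractional chromatic number.

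Other finite-domain cuts can nearly double it. For a small example of an improvement, take the 15 pairs from a 6-element set, adjacent when disjoint. Here $\chi_f=3$. One, two and three stable sets cover at most 5, 9 and 12 vertices, respectively. Thus $\sum_i x_i\ge15+10+6+3=34$, and this cut gives $z\ge53/15>3$.

## 9 Domain Values

We finally determine the domains for which Theorem 5 holds with some constant. Let $R_v$ be the set defined by the staircase cuts of STAB for the values $v$.

**Theorem 15** *Let $0<v_1<v_2<\cdots$. There is a constant $\gamma$ such that $\gamma R_v\subseteq P_v$ for every graph if and only if $\sup_j v_{2j}/v_j<\infty$.*

*Proof.* Suppose $\gamma$ exists, and let $k\ge3$ be an integer. In any graph with $\chi_f=k$ we have $v_k\mathbf 1\in R_v$, and so $\mu_v\le\gamma v_k$. Theorem 13 gives

$$\gamma v_k\ge v_{2k}(1-1/k)^{2k}\ge v_{2k}/16.$$

Conversely, suppose $v_{2j}\le2^Bv_j$ for all $j$, where $B$ is a positive integer. Then $v_j\le(2j/k)^Bv_k$ for $j\ge k$. Let $x\in R_v$, so that $x\ge v_1\mathbf 1$. If $v$ is bounded, we may take $\gamma=\sup_j v_j/v_1$. Assume that it is unbounded.

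Let $V_k=\{i\mid x_i<v_k/2\}$. If some $a\in\mathrm{STAB}^*$ supported on $V_k$ had $|a|>2k$, its staircase cut would give $ax\ge(|a|-k)v_k>|a|v_k/2$, which is impossible. So the vector equal to $1/(2k)$ on $V_k$ and zero elsewhere belongs to STAB. Sample a coloring in stages $k=1,2,\dots$, where stage $k$ uses this vector for $N=2(B+2)$ consecutive colors.

Fix a vertex $i$, and let $m\ge2$ be least with $i\in V_m$. By (7), it is still uncolored at the start of stage $k\ge m$ with probability at most $(m/k)^{B+2}$. It is therefore colored in stage $k$ with probability at most $(m/k)^{B+2}N/(2k)$. Its value is then at most $v_{Nk}\le(2Nk/m)^Bv_m$. So its expected value is at most

$$\frac N2(2N)^Bv_m\sum_{k\ge m}\frac{m^2}{k^3}\le N(2N)^Bv_m.$$

Finally, $v_m\le2^Bv_{m-1}\le2^{B+1}x_i$. Thus $\gamma=2^{B+1}N(2N)^B$ suffices. $\square$

## 10 Conclusion

We have determined what is lost, in the worst case, when a 0-1 relaxation built from stable set inequalities is replaced by its finite-domain counterpart. For the chromatic number, nothing is lost. For nonnegative linear functions of the color numbers $1,\dots,n$, the loss is exactly $\rho\approx1.694$, and a bounded number of variables per vertex makes it arbitrarily small. When all stable set inequalities are available, the two models are almost equally far from the convex hull in the worst case, with factors $\kappa\approx4.075$ and 4.

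The extremal graphs are very large, and we have not measured the loss on benchmark instances. Two theoretical questions also remain. One is the exact ratio between $R(\mathrm{QSTAB})$ and $P$ on perfect graphs, where it is at most 3.591 [9]. The other is to find efficiently separable $x$-cuts that realize a useful part of the interval between $\chi_f$ and $2\chi_f-1$. By Corollary 14, such cuts must use more than the stable set inequalities for one color at a time.
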